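# Information Privacy for Two Curators: An Entropy Assumption in Place of Cryptography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Xia and He proposed to base data privacy on a lower bound for the adversary's entropy, much as encryption is based on hardness assumptions. We test this proposal on a task that normally needs cryptography. Two semi-honest curators answer a query on their joint data, and neither should learn more about any secret fixed in advance than the answer reveals. For queries with a bounded number of answers, and an entropy deficiency that grows slowly enough, we determine when the leakage can be made to vanish. This happens exactly when the query is at vanishing cut distance from a randomized function with a classical statistically secure protocol. For Boolean queries the criterion is explicit, and almost every query meets it.

We also find the optimal tradeoff for the joint contingency table of $n$ individuals with a fixed number of binary attributes. If the entropy is within $d\ge C\log n$ of its maximum, the least leakage of an always-correct protocol is $\Theta(\min\{1,(d^3/n)^{1/4}\})$ in total variation. An efficient three-message protocol attains it.

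**Keywords:** information privacy, entropic security, two-party computation, regularity lemma

## 1 Introduction

Data about the same individuals is often held by different curators, and many useful queries concern the joined data. If two curators distrust each other and make no cryptographic assumption, the standard privacy models allow very little. In secure computation, the only Boolean queries with a perfectly private protocol are XORs of two local bits [2]. Under differential privacy with a constant parameter, the inner product of two $n$-bit columns cannot be estimated within $o(\sqrt n)$, and doing so with computational privacy implies key agreement [3,4].

Wu, Xia and He [1] suggested another resource. Their information privacy model limits what an adversary learns about each individual, provided that the adversary's prior has high entropy. They compare this assumption with the hardness assumptions of cryptography, and expect it to give more utility than differential privacy. The two-curator problem is a good test of both ideas, because here we know what hardness assumptions buy. We ask how much of that an entropy assumption buys.

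Let $X\in\mathcal X$ and $Y\in\mathcal Y$ be the datasets of the two curators, Alice and Bob. Let $\Pi$ be the transcript of their conversation.

**Definition 1 (Deficiency).** *For any random variable $\xi$, the deficiency of $(X,Y)$ given $\xi$ is $\ln(|\mathcal X||\mathcal Y|)-H(X,Y\mid\xi)$.*

**Assumption 1.** *The deficiency is at most $d$.*

For constant $\xi$ this is the assumption of [1], with entropy bound $b=\ln(|\mathcal X||\mathcal Y|)-d$. Its effect can be seen in the mutual information measure of [1].

**Corollary 1 (Corollary of Theorem 3).** *Let each curator hold $k$ binary attributes of $n$ individuals, with $k$ fixed. Consider protocols that always output the joint contingency table, and priors under which the individuals $(X_i,Y_i)$ are independent. Put*
$$\Lambda=\max_i\max\{I(X_i;\Pi\mid Y),\,I(Y_i;\Pi\mid X)\}.$$

1. *Every such protocol has $\Lambda\ge\frac12\ln2$ for some such prior.*
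2. *If $d=o(n^{1/3})$, there is such a protocol with $\Lambda=o(1)$ uniformly over all such priors of deficiency at most $d$.*

Our results have three restrictions.

1. The curators are computationally unbounded, but they follow the protocol.
2. The entropy must be close to its maximum. For tables, the data must therefore be nearly uniform to the adversary.
3. The leakage tends to zero but need not be cryptographically negligible. We claim neither differential privacy nor the worst-case $I_\infty$ guarantee of [1].

### 1.1 Contribution and Outline

1. We characterize the queries with boundedly many answers that can be computed with vanishing leakage for some $d\to\infty$ (Theorem 1). The entropy assumption removes the pseudorandom part of a query, and what remains must be computable in the classical sense.
2. For Boolean queries we give an explicit list of three forms (Theorem 2). This is the counterpart under Assumption 1 of the Chor–Kushilevitz theorem [2].
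3. For contingency tables we determine the optimal leakage of always-correct protocols up to a constant factor, for $d\ge C\log n$ (Theorem 3). The threshold is $d\asymp n^{1/3}$.
4. For a random Boolean query on $n$-bit inputs the threshold is $d\asymp\log n$, while the inner product modulo 2 tolerates every $d=o(n)$ (Propositions 2 and 3).

Section 2 fixes notation and Section 3 defines the model. Section 4 proves the characterization, Section 5 treats tables, and Section 6 treats the last two examples. Sections 7 and 8 discuss other work and open problems.

## 2 Preliminaries

### 2.1 The Setting

The sets $\mathcal X,\mathcal Y$ are finite and entropies are in nats. We write $A\approx_\epsilon B$ if the laws of $A$ and $B$ are within total variation distance $\epsilon$.

A protocol exchanges a bounded number of bits and uses fresh private coins. Its output is a function $o(\Pi)$ of the transcript. Transcript probabilities factor as
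$$\Pr[\Pi=t\mid x,y]=\alpha_t(x)\beta_t(y).\tag{1}$$
Given a party's input and the transcript, its coins carry no further information, so we omit them from its view. A protocol is *exact* for $f$ if always $o(\Pi)=f(x,y)$.

A *kernel* $W$ assigns to each $(x,y)$ a distribution $(W_z(x,y))_z$ on a finite set. A function is a special case. For a difference $\Delta$ of kernels and uniform $(X,Y)$, put
$$\|\Delta\|_1=\sum_z\mathbb E|\Delta_z(X,Y)|,\qquad \|\Delta\|_\square=\sum_z\max_{\phi,\psi}\mathbb E[\Delta_z(X,Y)\phi(X)\psi(Y)],$$
where $\phi,\psi$ take values in $[-1,1]$. The second is the *cut norm*. Its maxima are attained by $\pm1$-valued functions. For a single real matrix we drop the sum over $z$.

A *partition* $\mathcal P$ of size $k$ is a pair of maps $u:\mathcal X\to[k]$ and $v:\mathcal Y\to[k]$. Their fibers, possibly empty, are the *classes*, and products of two classes are the *cells*. We write $U=u(X)$ and $V=v(Y)$. The kernel $W_{\mathcal P}$ is $W$ averaged over each cell.

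### 2.2 Classical Secure Computation

**Definition 2.** *A protocol realizes a kernel $W$ with error $\eta$ if there are randomized maps $S_A,S_B$ such that, for uniform $(X,Y)$ and $Z\sim W(X,Y)$,*
$$(X,Y,Z,S_A(X,Z))\approx_\eta(X,Y,o(\Pi),\Pi)\approx_\eta(X,Y,Z,S_B(Y,Z)).$$

This is the usual statistical security, with the error averaged over the inputs.

### 2.3 Other Materials

**Lemma 1.** *If $G\in[0,1]$ and $(G,A,B)\approx_\epsilon(G,A,S(A))$ for a randomized map $S$, then $\mathbb E\,|\mathbb E[G\mid A,B]-\mathbb E[G\mid A]|\le2\epsilon$.*

*Proof.* Let $s(A,B)$ be the sign of the difference. The function $s(A,B)(G-\mathbb E[G\mid A])$ lies in $[-1,1]$. Its mean is the quantity to be bounded under the first law, and zero under the second. □

Consider kernels into $[K]$ with $K\ge2$. For $0<\eta<1$ let $F_\eta(k)=k\lceil K/\eta\rceil^{kK}$, and let $F\ge F_\eta$ be integer-valued. A partition $\mathcal P$ of size $k$ is *$(F,\eta)$-stable* for $W$ if $\|W_{\mathcal Q}-W_{\mathcal P}\|_1\le\eta$ for every refinement $\mathcal Q$ of size at most $F(k)$. The next lemma is a form of the strong regularity lemma [5,6].

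**Lemma 2.** *Every partition of size $k_0$ has a refinement that is $(F,\eta)$-stable for $W$, of size bounded in terms of $k_0,K,F,\eta$. Every such stable partition $\mathcal P$ satisfies*
$$\sum_{\text{cells }C}\|(W-W_{\mathcal P})1_C\|_\square\le\eta.\tag{2}$$

*Proof.* A refinement that violates stability raises $\sum_z\mathbb E\,W_{\mathcal P,z}^2$ by at least $\eta^2/K$. This sum is at most 1, so there are at most $K/\eta^2$ such steps. For (2), refine $\mathcal P$ by the extremal sign functions of every cell and every $z$. The result $\mathcal Q$ has size at most $k2^{kK}$, and the left side of (2) is at most $\|W_{\mathcal Q}-W_{\mathcal P}\|_1$. □

We also use two standard facts about $\{\pm1\}^n$.

*Hypercontractivity* [7]. A polynomial $Q$ of degree at most $j$ satisfies $\|Q\|_q\le q^{j/2}\|Q\|_2$ for $q\ge2$, under the uniform measure. By Hölder's inequality, a distribution $P$ with density at most $e^D$ then satisfies
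$$|\mathbb E_PQ|\le e^{D/q}q^{j/2}\|Q\|_2.\tag{3}$$

*Functions on a slice* [8,9]. Let $\mathcal H_j$ be the span of the products $(z_{i_1}-z_{i_2})\cdots(z_{i_{2j-1}}-z_{i_{2j}})$ with distinct indices. For $j\le n/2$ these spaces are pairwise non-isomorphic irreducible representations of the symmetric group, of dimension $\binom nj-\binom n{j-1}$. Let $\Omega$ be the set of points with $n_+$ entries $+1$ and $n_-$ entries $-1$. Restriction to $\Omega$ identifies $L^2(\Omega)$ with the orthogonal sum of the $\mathcal H_j$ for $0\le j\le\min(n_+,n_-)$.

## 3 The Model of Two-Curator Information Privacy

**Definition 3.** *A protocol for $f$ is $(d,\epsilon)$-private if it is exact and there are randomized maps $S_A,S_B$ with the following property. For every $(X,Y,\xi)$ satisfying Assumption 1, with $Z=f(X,Y)$,*
$$(\xi,X,Z,\Pi)\approx_\epsilon(\xi,X,Z,S_A(X,Z)),\qquad(\xi,Y,Z,\Pi)\approx_\epsilon(\xi,Y,Z,S_B(Y,Z)).$$

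The variable $\xi$ holds both the adversary's side information and the secret it wants to learn. Adding a $j$-bit secret to $\xi$ raises the deficiency by at most $j\ln2$. By Lemma 1, the transcript then barely changes the adversary's belief about that secret, once the answer is known. The secret may be a record, a small group of records, or any predicate of both datasets. One protocol must serve all priors and all secrets, and no independence is assumed.

It is convenient to have a measure that uses only the uniform prior. For any protocol, exact or not, take uniform inputs and $Z=o(\Pi)$. Let $\lambda(\Pi)$ be the maximum, over $g:\mathcal X\times\mathcal Y\to[0,1]$, of
$$\mathbb E\,\big|\mathbb E[g\mid Y,\Pi]-\mathbb E[g\mid Y,Z]\big|$$
and of the same expression with $X$ in place of $Y$.

**Proposition 1.** *Let $\Pi$ be exact. If it is $(\ln2,\epsilon)$-private, then $\lambda(\Pi)\le2\epsilon$. Conversely, it is $\big(d,\;M\lambda(\Pi)+\frac{d+1}{\ln M}\big)$-private for all $d\ge0$ and $M>1$.*

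*Proof.* For the first claim, let $\xi$ be a bit with conditional mean $g(X,Y)$ and apply Lemma 1.

For the second, let $S_B(y,z)$ sample $\Pi$ given $Y=y$ and $Z=z$ under the uniform prior. Fix a value of $\xi$, and let $p$ be the resulting density of $(X,Y)$ with respect to the uniform prior. The distance between Bob's real and simulated views is
$$\tfrac12\mathbb E\,\big|\mathbb E[p\mid Y,\Pi]-\mathbb E[p\mid Y,Z]\big|\le M\lambda(\Pi)+\mathbb E(p-M)_+,$$
as one sees by writing $p=\min(p,M)+(p-M)_+$. Since $p\ln p\ge-1$, the last term is at most $(\mathbb E[p\ln p]+1)/\ln M$. The average of $\mathbb E[p\ln p]$ over $\xi$ is the deficiency. Alice's view is symmetric. □

### 3.1 Some Related Works

Definition 3 carries entropic security, due to Russell and Wang [10] and Dodis and Smith [11,12], over to two-party computation. Those papers treat encryption, hashing and error correction, including tests of equality and proximity. The closest work on general functions is by Kurri and Prabhakaran [13]. They characterize the functions that can be computed while hiding prescribed functions of the inputs under every prior. Their protocol may depend on the secrets, whereas ours may not.

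## 4 The Privately Computable Queries

Fix $K$. A sequence $f_n:\mathcal X_n\times\mathcal Y_n\to[K]$ is *privately computable* if it has $(d_n,\epsilon_n)$-private protocols for some $d_n\to\infty$ and $\epsilon_n\to0$. By Proposition 1, this is the same as having exact protocols with $\lambda\to0$.

**Theorem 1.** *The sequence $f_n$ is privately computable if and only if there are kernels $W_n$ that can be realized with error tending to zero and satisfy $\|f_n-W_n\|_\square\to0$.*

The difficulty lies in the "if" direction. A protocol for $W_n$ outputs a fresh random value, which may be unrelated to $f_n(x,y)$. We therefore label each input pair with a classical transcript that usually ends in the true answer. The parties hide their inputs among decoys and uncover the label bit by bit. Each move of Alice in the classical protocol is made by Bob, on behalf of all her decoys at once.

### 4.1 A Small Classical Protocol

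A *class protocol* for $\mathcal P$ is one that, like its simulators, sees the inputs only through their classes.

**Lemma 3.** *There is $R=R(k,K,\eta)$ with the following property. Suppose $\Pi$ has output kernel $W$, the partition $\mathcal P$ has size $k$ and is $(F_\eta,\eta)$-stable for $W$, and $\lambda(\Pi)\le\eta/k$. Then a class protocol with $R$ alternating one-bit messages realizes $W_{\mathcal P}$ with error $3\eta$.*

*Proof.* First allow any number of messages. The parties draw uniform members $X,Y$ of their classes and run $\Pi$. The output $Z$ then has kernel exactly $W_{\mathcal P}$. Let $S(y,z)$ sample $\Pi$ given $Y=y$ and $Z=z$. Applying the definition of $\lambda$ to the $k$ class indicators gives
$$(U,Y,Z,\Pi)\approx_\eta(U,Y,Z,S(Y,Z)).$$

Let $\bar W(u,y)$ be the average of $W(x,y)$ over $x$ in class $u$. Refine the classes of $\mathcal Y$ by sorting each of the $kK$ numbers $\bar W_z(u,y)$ into intervals of length at most $\eta/K$. The resulting $\mathcal Q$ has size at most $F_\eta(k)$ and satisfies $\|\bar W-W_{\mathcal Q}\|_1\le\eta$. Hence $\|\bar W-W_{\mathcal P}\|_1\le2\eta$. This says that $(U,Y,Z)\approx_\eta(U,Y',Z)$, where $Y'$ is a fresh uniform member of class $V$. So the simulator $S(Y',Z)$ has error $2\eta$. Alice's simulator is symmetric.

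It remains to bound the length. The error of a fixed class protocol with fixed simulators depends only on the target law of $(U,V,Z)$ on $[k]^2\times[K]$. It changes by at most $2\delta$ when that law moves by $\delta$. The set of laws for which error $2\eta$ is attainable contains a finite $\eta/2$-net. Choose one protocol for each point of the net, and pad them to a common length $R$. □

### 4.2 Labels and Decoys

The next lemma adapts the regular approximation argument of graph theory [6].

**Lemma 4.** *Let a class protocol as in Lemma 3 realize $W_{\mathcal P}$ with error $3\eta$, and let $\kappa$ be the kernel of its transcript. Let $\mathcal Q$ refine $\mathcal P$, be $(F_\gamma,\gamma)$-stable for $f$, and satisfy $\|f_{\mathcal Q}-W_{\mathcal P}\|_1\le2\eta$. Then there is a kernel $\tilde\kappa$ into $\{0,1\}^R$ such that, for uniform $(X,Y)$, $Z=f(X,Y)$ and $T\sim\tilde\kappa(X,Y)$,*
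$$\|\tilde\kappa-\kappa\|_\square\le\gamma,\qquad\Pr[o(T)\ne Z]\le4\eta,\qquad(X,Y,T)\approx_{8\eta}(X,Y,S_B(V,Z)).\tag{4}$$
*The last relation also holds with $S_A(U,Z)$.*

*Proof.* In each cell $C$ of $\mathcal Q$, couple $Z\sim f_{\mathcal Q}$ and $T\sim\kappa$ so as to minimize $\Pr[o(T)\ne Z]$. Averaged over the cells, this probability is at most $\eta+3\eta$. Let $c_C(t\mid z)$ be the conditional law in this coupling, and set $\tilde\kappa_t(x,y)=c_C(t\mid f(x,y))$ on $C$. On that cell,
$$\tilde\kappa_t-\kappa_t=\sum_zc_C(t\mid z)\,(f_z-f_{\mathcal Q,z}),$$
so (2) gives the bound on the cut norm.

Now let $C$ be the cell of $(X,Y)$ and let $Z'\sim W_{\mathcal P}(X,Y)$. Then
$$(C,Z,T)\approx_{4\eta}(C,o(T),T)\approx_{3\eta}(C,Z',S_B(V,Z'))\approx_\eta(C,Z,S_B(V,Z)).$$
Given $(C,Z)$, both $T$ and $S_B(V,Z)$ are independent of $(X,Y)$. This gives the last relation in (4). □

**Lemma 5.** *For all $k,R,\eta$ there is $\gamma>0$ such that the conclusion of Lemma 4 yields an exact protocol for $f$ with $\lambda=O(\eta^{1/5})$. The implied constant is absolute.*

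*Proof.* Put $N_0=\lceil\eta^{-2/5}\rceil$ and $L_R=N=\lceil k/\eta^2\rceil$. For $r=R,\dots,1$ put
$$\ell_r=\lceil2RL_r/\eta\rceil,\qquad L_{r-1}=2^{\ell_r}\ell_r.$$
Below, $C$ denotes constants depending only on $k,R,\eta$.

Each party will hold a secret index in a public index set. To *cut* the set to size $\ell$ is to replace it publicly by a uniformly random $\ell$-subset containing the secret index. If the set is too small, the run *fails*, and both parties announce their indices. The protocol is as follows.

1. Alice publishes a list $a_1,\dots,a_{L_0}$ with $x$ at a uniform secret position $i^*$ and independent uniform decoys elsewhere. Bob does the same with $b_1,\dots,b_{L_0}$ and $j^*$. Alice publishes independent labels $T_{ij}\sim\tilde\kappa(a_i,b_j)$. Set $I=J=[L_0]$.
2. For $r=1,\dots,R$, do the following if Alice sends bit $r$ of the class protocol, and its mirror image otherwise.
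   - Alice cuts $I$ to size $\ell_r$.
   - Bob announces the $r$th bits $w=(w_i)_{i\in I}$ of the labels $T_{ij^*}$. He restricts $J$ to the columns with this pattern and cuts it to size $L_r$.
   - Alice announces $w_{i^*}$. She restricts $I$ to the rows with $w_i=w_{i^*}$ and cuts it to size $L_r$.
3. Both cut their sets to size $N_0$. If $f(a_i,b_j)$ is constant on $I\times J$, this value is the output. Otherwise the run fails.

A failed run reveals the inputs, so the protocol is exact. Take uniform inputs. Until a failure, $(i^*,j^*)$ is uniform on $I\times J$ given the transcript. After step 2, every label on $I\times J$ equals $T:=T_{i^*j^*}$, and $(X,Y,T)$ has the law in (4). If step 3 fails, some entry of the final rectangle has $f\ne o(T)$, and the secret pair is that entry with conditional probability $N_0^{-2}$. Hence step 3 fails with probability at most $4\eta N_0^2$.

Let $\mathcal E$ be the event that step 2 succeeds, let $I_R$ be the row set it leaves, and let $\hat\mu$ be the empirical distribution of the classes $u(a_i)$ for $i\in I_R$. Let $\mu_h$ and $\nu_h$ be the laws of $U$ and $V$ given that the class protocol's transcript begins with $h$. Conditional laws on null events are chosen arbitrarily.

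*Ideal labels.* Suppose first that the labels are drawn from $\kappa$. The state after round $r$ consists of the common $r$-bit prefix $h$, the classes of the surviving rows and columns, and their labels. We list the secret row and column first and the others in random order. Let $\mathcal G_r$ be the following law on states:

- $h$ is distributed as in the class protocol;
- the $L_r$ row classes and $L_r$ column classes are independent draws from $\mu_h$ and $\nu_h$;
- the labels are independent draws from $\kappa$, conditioned on the prefix $h$.

The initial state has law $\mathcal G_0$. We claim that round $r$ takes $\mathcal G_{r-1}$ to within $2\eta/R$ of $\mathcal G_r$.

The columns are exchangeable and have at most $2^{\ell_r}$ patterns. The rows are exchangeable and have at most two values of $w_i$. So the round fails with probability at most
$$2^{\ell_r}L_r/L_{r-1}+2L_r/\ell_r\le2\eta/R.$$
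Since Alice sends bit $r$, the row classes and all the $r$th bits are jointly independent of the column classes. The selected columns therefore have independent classes with law $\nu_h=\nu_{hw_{i^*}}$, independently of the rows. Given $w$, the row classes are independent with laws $\mu_{hw_i}$, so the selected ones are independent draws from $\mu_{hw_{i^*}}$. The later bits of the labels have not been inspected. When one side has too few survivors, replace its selection by fresh draws from the stated law, and redraw the labels given the new prefix. This modified round has outcome exactly $\mathcal G_r$, and it differs from the real round only on failure. The claim follows.

Thus step 2 fails with probability at most $2\eta$, and $\mathbb E[1_{\mathcal E}\|\hat\mu-\mu_T\|_1]\le\sqrt{k/N}+4\eta\le5\eta$.

*Real labels.* The probability of given classes and given labels $(t_{ij})$ is the mean of $\prod_{i,j}\tilde\kappa_{t_{ij}}(a_i,b_j)$ times class indicators. Replacing one factor $\tilde\kappa$ by $\kappa$ changes this mean by at most $\gamma$. Indeed, once all variables except $a_i,b_j$ are fixed, the other factors have the form $\phi(a_i)\psi(b_j)$. Step 2 reads only the labels and the secret indices, so with real labels
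$$\Pr[\mathcal E^c]\le2\eta+C\gamma,\qquad\mathbb E[1_{\mathcal E}\|\hat\mu-\mu_T\|_1]\le5\eta+C\gamma.\tag{5}$$

*An arbitrary secret.* Fix $g:\mathcal X\times\mathcal Y\to[0,1]$, and put
$$G(u,y,t)=\mathbb E[g(X,Y)\mid U=u,Y=y,T=t],\qquad D_{ij}=g(a_i,b_j)-G(u(a_i),b_j,T_{ij}).$$
We claim that
$$\mathbb E\Big[1_{\mathcal E}\Big(\frac1N\sum_{i\in I_R}D_{ij^*}\Big)^2\Big]\le\frac1N+C\gamma.\tag{6}$$
The diagonal terms contribute at most $1/N$. Each other term has the form $\mathbb E[\omega D_{ij}D_{i'j}]$ with $i\ne i'$. Here $\omega$ is the conditional probability that $\mathcal E$ holds, $i,i'\in I_R$ and $j^*=j$, which is a function of the labels alone. Sum over the values of the labels, and replace $\tilde\kappa$ by $\kappa$ in all entries of row $i$ except $(i,j)$. As above, this costs $C\gamma$. Now $a_i$ occurs only through its class and in the factor $\tilde\kappa_{t_{ij}}(a_i,b_j)D_{ij}$. By the definition of $G$, this factor has mean zero on each class. This proves (6).

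If the run does not fail, $\mathbb E[g\mid Y,\Pi]$ is the average of $g(a_i,Y)$ over the final set $I$. Given $j^*$ and the transcript up to the end of step 2, this set is a uniform $N_0$-subset of $I_R$. So the average is within $N_0^{-1/2}$, in mean, of the average over $I_R$. Put $\Gamma=\sum_u\mu_T(u)G(u,Y,T)$, and choose $\gamma$ with $C\gamma\le\eta^2$. Then (5) and (6) give
$$\mathbb E\,\big|\mathbb E[g\mid Y,\Pi]-\Gamma\big|=O(N_0^{-1/2}+\eta N_0^2)=O(\eta^{1/5}).$$
The triple $(Y,T,Z)$ determines $\Gamma$ and is determined by $(Y,\Pi)$. By Jensen's inequality, the same bound holds with $\mathbb E[g\mid Y,T,Z]$ in place of $\mathbb E[g\mid Y,\Pi]$. Finally, (4) and Lemma 1 put $\mathbb E[g\mid Y,T,Z]$ within $16\eta$ of $\mathbb E[g\mid Y,Z]$ in mean. Alice's view is symmetric. □

### 4.3 Proof of Theorem 1

Consider a third condition:

(∗) There are protocols $\Pi_n$ with $\lambda(\Pi_n)\to0$ whose output kernels $W_n$ satisfy $\|f_n-W_n\|_\square\to0$.

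Private computability implies (∗) with $W_n=f_n$. The classical condition also implies (∗). Indeed, a protocol realizing $W$ with error $\eta$ has an output kernel within $2\eta$ of $W$ in $\|\cdot\|_1$. Feeding its simulators the real output gives error at most $2\eta$, so $\lambda\le4\eta$ by Lemma 1.

Now assume (∗) and fix $\eta$. For each $k$, take $R$ from Lemma 3 and then $\gamma$ from Lemma 5. Choose $F(k)\ge F_\eta(k)$ to bound the size of the $(F_\gamma,\gamma)$-stable refinement that Lemma 2 gives for a partition of size $k$. Let $\mathcal P$ be $(F,\eta)$-stable for $W=W_n$, with size $k$ bounded independently of $n$. For large $n$ we have $\lambda(\Pi_n)\le\eta/k$ and $F(k)^2\|f_n-W\|_\square\le\eta$.

By Lemma 3, $W_{\mathcal P}$ is realized with error $3\eta$. By (2), $\|f_n-W_{\mathcal P}\|_\square\le2\eta$. Letting $\eta$ tend slowly to zero gives the classical condition.

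Next, let $\mathcal Q$ be a refinement of $\mathcal P$, of size at most $F(k)$, that is $(F_\gamma,\gamma)$-stable for $f=f_n$. Then
$$\|f_{\mathcal Q}-W_{\mathcal P}\|_1\le F(k)^2\|f-W\|_\square+\|W_{\mathcal Q}-W_{\mathcal P}\|_1\le2\eta.$$
Lemmas 4 and 5 give an exact protocol with $\lambda=O(\eta^{1/5})$. Letting $\eta$ tend slowly to zero gives private computability. □

### 4.4 Boolean Queries

**Theorem 2.** *A sequence $f_n$ with values $\pm1$ is privately computable if and only if its cut distance from the following set of matrices tends to zero:*

1. *$\phi(x)$, where $\phi$ has values in $[-1,1]$;*
2. *$\psi(y)$, where $\psi$ has values in $[-1,1]$;*
3. *$\phi(x)\psi(y)$, where $\phi$ and $\psi$ have values $\pm1$.*

*Proof.* Identify a kernel with its mean $A=W_1-W_{-1}$. This preserves both distances. Each of the three forms is realized with error zero: one party samples the output, or both announce a bit. So Theorem 1 gives sufficiency.

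For necessity, let $W_n$ be realized with error $o(1)$. We show that $A_n$ is at $\|\cdot\|_1$-distance $o(1)$ from the three forms. The argument is a robust version of the classical one [14,15]. Sample six rows and six columns independently. With probability $1-o(1)$, the simulation error is $o(1)$ at each of the 36 inputs. Let $W$ be any limit point of such $6\times6$ kernels.

Let $\left(\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right)$ be a submatrix of $W_z$ with at least three positive entries. At a positive entry $(x,y)$, the laws $S_A(x,z)$ and $S_B(y,z)$ are within $o(1)$ of each other. So all four simulator laws are within $o(1)$ of one law $\sigma$. The four transcript measures, restricted to output $z$, are therefore $p\sigma,q\sigma,r\sigma,s\sigma$ up to $o(1)$ in $\ell_1$. By (1), the two diagonal pairs of measures have the same affinity $\sum_t\sqrt{P(t)P'(t)}$; this is the cut-and-paste identity [16]. Hence $ps=qr$.

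If all entries of $W_1$ are 0 or 1, then no $2\times2$ submatrix has exactly three equal entries, and $A$ has form 3. Otherwise fix an entry $p\in(0,1)$ of $W_1$, and consider any submatrix with this entry in the top left corner. Then $ps=qr$ unless $q=r=0$. Likewise $(1-p)(1-s)=(1-q)(1-r)$ unless $q=r=1$. Each exception contradicts the other equation, so both equations hold and $\{p,s\}=\{q,r\}$ as multisets. If the row of $p$ is constant, then always $s=r$, which is form 1. If not, some $q\ne p$ forces the column of $p$ to be constant. Then always $s=q$, which is form 2.

By compactness, the sampled statistic
$$|A_{11}-A_{12}|\cdot|A_{33}-A_{43}|\cdot(1-A_{55}A_{56}A_{65}A_{66})$$
has mean $o(1)$. Its three factors are independent, so one of them has mean $o(1)$. If it is the first or the second, fixing the best column or row gives form 1 or 2. If it is the third, fixing the best row and column gives $\mathbb E[A_n\phi\psi]=1-o(1)$. By bilinearity we may take $\phi,\psi$ to be $\pm1$-valued, and then $\|A_n-\phi\psi\|_1=o(1)$. □

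In particular, every query with vanishing discrepancy $\|f_n\|_\square$ is privately computable. An example is the sign of $\langle x,y\rangle$ on $\{\pm1\}^n$ for odd $n$, since all Fourier coefficients of majority are $O(n^{-1/2})$. So the curators can learn the sign of a correlation while keeping its size hidden.

## 5 Privacy–Entropy Tradeoff for Contingency Tables

Theorem 1 gives no useful rate, and it does not cover queries with many answers. We now find the rate for the query that determines all counting queries. Fix $k$, and let $x_i,y_i\in\{\pm1\}^k$ for $i\in[n]$. The *table* $Z$ lists, for each pair $(\alpha,\beta)$, the number of $i$ with $(x_i,y_i)=(\alpha,\beta)$. We write $X^r\in\{\pm1\}^n$ for the column of attribute $r$. Constants in this section may depend on $k$.

**Theorem 3.** *There is $C_0$ such that, for all large $n$ and all $d\ge C_0\ln n$, the infimum of the $\epsilon$ for which the table has a $(d,\epsilon)$-private protocol is*
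$$\Theta\big(\min\{1,(d^3/n)^{1/4}\}\big).$$

This infimum is nondecreasing in $d$ and at most 1, so we may assume $d\le n^{1/3}$.

### 5.1 The Block Protocol

Let $m=\lceil\sqrt{dn}\rceil$.

1. Alice chooses a uniform map $h:[n]\to[m]$, whose fibers are the *blocks*, and uniform masks $\sigma_1,\dots,\sigma_m\in\{\pm1\}^k$. She sends $h$ and the coordinatewise products $x_i'=\sigma_{h(i)}x_i$.
2. For each block, Bob sends the table of the pairs $(x_i',y_i)$ in that block.
3. Alice removes the masks, adds the tables, and announces $Z$.

The protocol is exact and sends $O(n\log n)$ bits. Many blocks protect Alice, and few blocks protect Bob. The next lemma quantifies both effects. Its first part follows the Fourier argument of Gavinsky et al. [17].

**Lemma 6.** *Let $n\ge3$ and $d\ge\ln n$, and let $z\in\{\pm1\}^n$ have entropy at least $n\ln2-d$. For any $m\ge1$, let $h:[n]\to[m]$ and $\sigma\in\{\pm1\}^m$ be uniform, with $z,h,\sigma$ independent. Then the following hold with $\delta=O(d/\sqrt m+\sqrt{dm/n})$.*

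1. *$(h,(\sigma_{h(i)}z_i)_i)\approx_\delta(h,\text{an independent uniform vector})$.*
2. *$(h,\text{block sums of }z)\approx_\delta(h,\text{block sums of a uniformly random rearrangement of }z)$.*

*Proof.* Let $p$ be the density of $z$ and let $\ell=\max(0,\lceil\ln p(z)\rceil)$, so that $\mathbb E\ell\le d+2$. Condition on $\omega=(\ell,\sum_iz_i)$, which takes at most $(n+1)^2$ values. The conditional density is at most $e^D$, where $D=\lceil\ell+\ln(n/\Pr[\omega])\rceil$, and $\mathbb ED=O(d)$.

The claimed bound is concave in $d$. So it suffices to prove it, with $D$ in place of $d$, for a law $P$ on one slice $\Omega$ whose density $p$ on the cube is at most $e^D$. Here $D\ge\ln n$ is an integer. We may also assume $D^2\le cm$ and $Dm\le cn$ for a small absolute constant $c$, since otherwise the bound is trivial.

*Part 1.* Given $h$, masking keeps the Fourier coefficients of $p$ on the sets that meet every block evenly, and removes the rest. A set of odd size never survives. A set of size $2j$ survives with probability
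$$\rho_j=\mathbb E\Big(\frac{\sigma_1+\dots+\sigma_m}m\Big)^{2j}\le\frac{(2j-1)!!}{m^j}\le\Big(\frac jm\Big)^j,$$
and $\rho_j$ is nonincreasing in $j$. Let $w_{2j}$ be the sum of the squared coefficients of degree $2j$. For $j\le D$, apply (3) to this part of $p$ with $q=2D/j$, to get $w_{2j}\le e^j(2D/j)^{2j}$. Also $\sum_jw_{2j}\le e^D$. So the mean $\chi^2$-divergence from the uniform law is
$$\sum_{j\ge1}\rho_jw_{2j}\le\sum_{j=1}^D\Big(\frac{4eD^2}m\Big)^j+\Big(\frac{eD}m\Big)^D=O(D^2/m).$$
The total variation distance is at most the square root of this.

*Part 2.* Since $|\Omega|\ge e^{-D}2^n$, Hoeffding's inequality gives $n_+,n_-\ge n/3$. Let $\varphi=\sum_j\varphi_j$, with $\varphi_j\in\mathcal H_j$, be the density of $P$ relative to the uniform law on $\Omega$. Then $\sum_j\|\varphi_j\|_\Omega^2\le e^D$.

By Schur's lemma, the inner products of the cube and of $\Omega$ are proportional on $\mathcal H_j$. We compare them on one spanning product. The probability that $j\le D$ given disjoint pairs of coordinates all differ is $2^{-j}$ on the cube and at least $8^{-j}$ on $\Omega$. Thus $\|\varphi_j\|_2\le2^j\|\varphi_j\|_\Omega$. Since $\|\varphi_j\|_\Omega^2=\mathbb E_P\varphi_j$, inequality (3) with $q=D$ gives
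$$\|\varphi_j\|_\Omega^2\le e^2(4D)^j\qquad(j\le D).\tag{7}$$

Let $E_h$ be conditional expectation on $\Omega$ given the block sums. It averages over the permutations within blocks, so it preserves each $\mathcal H_j$. Its mean over $h$ is symmetric and commutes with all permutations, and hence acts on $\mathcal H_j$ as a scalar $\zeta_j$. The mean $\chi^2$-divergence between the two laws in part 2 is therefore $\sum_{j\ge1}\zeta_j\|\varphi_j\|_\Omega^2$.

In a polynomial of $\mathcal H_j$ fixed by $E_h$, the coefficient of a monomial depends only on how many of its variables lie in each block. So $E_h$ has rank at most $\binom{m+j-1}j$ on $\mathcal H_j$. Taking traces,
$$\zeta_j\le\frac{n-j+1}{n-2j+1}\,\pi_j,\qquad\text{where}\quad\pi_j=\frac{\binom{m+j-1}j}{\binom nj}=\prod_{i<j}\frac{m+i}{n-i}.$$
For $j\le D$ we have $\pi_j\le(3m/n)^j$ and $\zeta_j\le2\pi_j$. The sequence $\pi_j$ is log-convex and symmetric under $j\mapsto n-m+1-j$. Hence $\zeta_j\le n\pi_D\le e^D\pi_D$ for $D<j\le n/2$. With (7), the divergence is at most
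$$2e^2\sum_{j=1}^D\Big(\frac{12Dm}n\Big)^j+\Big(\frac{3e^2m}n\Big)^D=O(Dm/n).\qquad\square$$

*Proof of the upper bound in Theorem 3.* Conditioning on $Z$ adds $O(\log n)$ to the deficiency. By the chain rule, any set of bits of the data has average deficiency $O(d)$ given $\xi$, $Z$ and any other bits. This remains true if the set is determined by the conditioning. We apply Lemma 6 to such conditional laws, adding $\ln n$ to their deficiencies, and average by concavity. With our choice of $m$, each application to $\Omega(n)$ bits costs $O((d^3/n)^{1/4})$.

Bob's simulator draws uniform $h$ and $x'$, computes his reply, and appends $Z$. To compare it with the real view, replace the columns of $x'$ by uniform columns in the order $r=k,\dots,1$. For column $r$, condition on $\xi,Y,Z,X^1,\dots,X^{r-1}$ and the masks of those earlier columns, and apply part 1.

Alice's simulator runs the protocol against a uniformly random dataset whose table with $X$ is $Z$. Her masks are independent of everything else, so it suffices to compare $h$ and the unmasked block tables. Under the uniform prior, the event that some entry of $Z$ is below $n/(2\cdot4^k)$ has probability $e^{-\Omega(n)}$. Under Assumption 1 it therefore has probability $O(d/n)$, and we may ignore it.

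Let $Y_{(r)}$ be uniform among the datasets that agree with $Y$ in the first $r$ attributes and have table $Z$ with $X$. Then $Y_{(k)}=Y$, and $Y_{(0)}$ is the simulator's dataset. Divide the individuals into *strata* according to $x_i$ and the first $r-1$ attributes of $y_i$. There are $O(1)$ strata, each of size $\Omega(n)$.

Condition on $\xi,X,Z,Y^1,\dots,Y^{r-1}$. The block tables of $Y_{(r)}$ are a randomized function of $h$ and of the block sums of $Y^r$ within each stratum. The block tables of $Y_{(r-1)}$ are the same function, applied after $Y^r$ is uniformly rearranged within each stratum. Apply part 2 to one stratum at a time, conditioning on $Y^r$ and $h$ outside it. Summing over the strata and over $r$ completes the proof. □

### 5.2 The Lower Bound

We show that an exact transcript must reveal a direction in which one dataset is biased. A weak noisy copy of that dataset detects the bias.

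**Lemma 7.** *Let $0<\theta\le1$. Let $B$ be a bounded real random variable whose mean is at least $\theta$ under every law of density at most 2 relative to its own. If $N$ is an independent standard Gaussian, then $B+N$ and $N$ are at total variation distance at least $\theta/10$.*

*Proof.* Split the law of $B$ into a lower and an upper half at a median $M$. The lower half has mean at least $\theta$, so $M\ge\theta$. If $M\ge1$, then
$$\Pr[|N|\le1]-\Pr[|B+N|\le1]\ge\tfrac12\big(\Pr[|N|\le1]-\Pr[|1+N|\le1]\big)>0.1.$$
If $M<1$, put $\psi(w)=\Pr[w+N>0]-\frac12$ and $c=(2\pi)^{-1/2}$. The function $cw-\psi(w)$ is nondecreasing, so $\psi(w)\ge cw-cM+\psi(M)$ for $w\le M$. Also $\psi(M)\ge cM/2$. Therefore
$$\mathbb E\psi(B)\ge\tfrac12\psi(M)+\tfrac12\big(c\theta-cM+\psi(M)\big)\ge c\theta/2>\theta/10.\qquad\square$$

*Proof of the lower bound in Theorem 3.* Fix a table with entries
$$4^{-k}\big(n+\alpha_1\beta_1\sqrt{dn}/4\big)+O(1),$$
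and let $(X,Y)$ be uniform among the inputs with this table. Then $s=\langle X^1,Y^1\rangle$ is a constant, equal to $\sqrt{dn}/4+O(1)$. By the standard bound on the size of a type class, the deficiency is at most $d/16+O(\log n)$. This is at most $d/2$ if $C_0$ is large.

Let $\xi=\tau X^1+G$, where $\tau=\sqrt{d/n}$ and $G$ is a standard Gaussian vector. Then $I(X,Y;\xi)\le n\tau^2/2=d/2$, so Assumption 1 holds. Put
$$\theta=\tau\sqrt s=(\tfrac12+o(1))(d^3/n)^{1/4}\le1.$$

Since the protocol is exact, the table is constant on the support of $\alpha_t(x)\beta_t(y)$. So the posterior given a transcript $t$ is a product $\mu_t\times\nu_t$. Let $\mathcal M_t$ be the compact convex set of the means of $X^1$ under the laws $\mu'\le2\mu_t$. Define $\mathcal M_t'$ in the same way from $Y^1$ and $\nu_t$. Every point of $\mathcal M_t$ has inner product $s$ with every point of $\mathcal M_t'$. Hence one of the two sets is at distance at least $\sqrt s$ from the origin.

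By symmetry, we may assume that this holds for $\mathcal M_t$ with probability at least $1/2$. Call these transcripts *good*. For good $t$, there is a unit vector $e_t$ whose inner product with every point of $\mathcal M_t$ is at least $\sqrt s$. Lemma 7, applied to $B=\tau\langle X^1,e_t\rangle$, gives a set $E_t\subseteq\mathbb R$ such that the test
$$1[t\text{ is good}]\,\big(1[\langle\xi,e_t\rangle\in E_t]-\Pr[N\in E_t]\big)$$
has mean at least $\theta/20$ on the real transcript.

A simulated transcript is independent of $(X,G)$ given $Y$. Given $Y$, the column $X^1$ is uniform on a product of $2^k$ slices. Its covariance matrix has operator norm at most 2, and its mean has length $O(s/\sqrt n)$. Shifting $N$ by $w$ moves its law by at most $|w|$. So on a simulated transcript the test has mean at most $\tau\cdot O(1+s/\sqrt n)=o(\theta)$. The test lies in $[-1,1]$, and hence $2\epsilon\ge\theta/20-o(\theta)$. □

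### 5.3 Individual Privacy

*Proof of Corollary 1.* For claim 1, make the first attributes uniform and the other attributes constant. On the rectangle of a transcript, $\langle X^1,Y^1\rangle$ is constant. So the affine hulls of its two sides have orthogonal directions, and their dimensions sum to at most $n$. An affine space of dimension $j$ contains at most $2^j$ points of the cube. Thus one party, say Alice, has $H(X\mid\Pi)\le\frac n2\ln2$. Writing $X_{(i)}$ for her other records, we have
$$\sum_iH(X_i\mid X_{(i)},Y,\Pi)\le H(X\mid\Pi).$$
So some $i$ has $I(X_i;\Pi\mid X_{(i)},Y)\ge\frac12\ln2$. Fix the best value of $X_{(i)}$.

For claim 2, use the block protocol for deficiency $d+k\ln2+C_0\ln n$, and write
$$I(X_i;\Pi\mid Y)=I(X_i;Z\mid Y)+I(X_i;\Pi\mid Y,Z).$$
Theorem 3 with $\xi=X_i$, Lemma 1 and the continuity of entropy on a fixed alphabet show that the second term is $o(1)$.

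For the first term we use the blanket argument of [18]. By Pinsker's inequality, all but $O(d)$ individuals take each value with probability at least $4^{-k}/2$. Each of them can be generated by a fair coin which, on heads, makes the record uniform. Let $N$ count the $j\ne i$ with heads and $Y_j=Y_i$. Reveal the coins of all $j\ne i$, and reveal all of $X$ except $X_i$ and these $N$ records. This information is independent of $X_i$ given $Y$.

The table now reduces to the histogram $(N_\alpha)$ of $N+1$ records. Given $X_i=\alpha$, its density relative to the uniform multinomial law is $2^kN_\alpha/(N+1)$. The $\chi^2$-divergence is thus $(2^k-1)/(N+1)$. Since $N$ is binomial with mean $\Omega(n)$, we get $I(X_i;Z\mid Y)=O(1/n)$. The same argument applies to $Y_i$. □

## 6 Other Scales of Deficiency

The tolerable deficiency depends strongly on the query.

**Proposition 2.** *With probability $1-o(1)$, a uniformly random $f:\{0,1\}^n\times\{0,1\}^n\to\{\pm1\}$ has a three-message protocol that is $(d,O((d+1)/\ln n))$-private for all $d$, and has no $(2\ln n,1/3)$-private protocol.*

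*Proof.* Union bounds show that, with probability $1-o(1)$, we have $\|f\|_\square\le2^{1-n/2}$ and $f$ has no constant $2n\times2n$ submatrix.

Alice sends a list of length $L=\lfloor n/4\rfloor$ that hides $x$ among uniform decoys. Bob returns every $w_i=f(a_i,y)$, and Alice announces $Z$. Under the uniform prior, Bob's posterior mean of $g$ is its average over the $N$ entries with $w_i=Z$. Given $Y$ and $w$, these entries are independent draws from the law of $X$ given $(Y,Z)$. Since $\mathbb E[1/N]\le2/L$, his side of $\lambda$ is at most $\sqrt{2/L}$.

For Alice, put $g_z=(g-\mathbb E[g\mid X,Z])1[Z=z]$. Her side of $\lambda$ is at most
$$\sum_{z,w}\mathbb E\,\Big|\mathbb E_Y\Big[g_z\prod_{\text{decoys }i}\frac{1+w_if(a_i,Y)}2\Big]\Big|\le2^L\|f\|_\square.$$
To see this, expand the product. The constant term vanishes, and each other term contains a factor $f(a_i,Y)$ with an independent uniform $a_i$. Thus $\lambda=O(n^{-1/2})$, and Proposition 1 with $M=n^{1/4}$ gives the first claim.

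In any exact protocol, every transcript leaves fewer than $2n$ candidates for one of the inputs. On uniform inputs, say this is Alice's input with probability at least $1/2$. Let $\xi$ consist of a uniformly random map $h:\mathcal X\to[n^2]$ and the value $h(X)$. The deficiency is at most $2\ln n$. Test whether the transcript leaves fewer than $2n$ candidates for $X$, one of which has hash $h(X)$. A real transcript passes with probability at least $1/2$. A simulated one passes with probability at most $4n2^{-n}+2/n$. □

The last protocol uses the known device of disclosing complementary halves of two vectors [19], here with a random subspace.

**Proposition 3.** *For even $n$, the inner product on $\mathbb F_2^n$ has a protocol that is $(d,O((d+1)/n))$-private for all $d$.*

*Proof.* Alice sends a uniform subspace $E$ of dimension $n/2$ and a uniform $x'\in x+E$. Bob sends a uniform $y'\in y+E^\perp$ and the bit $\langle x',y\rangle$. Alice announces $Z=\langle x',y\rangle+\langle x-x',y'\rangle$, which equals $\langle x,y\rangle$.

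Beyond its own input, its coins and $Z$, each party sees only $E$ and a coset containing the other input. Conditioning on this coset keeps each nonconstant Fourier coefficient with probability at most $2^{-n/2}$. Apply this to the mean-zero functions $g_0,g_1$, defined as in the preceding proof, and to their analogues for Bob. This gives $\lambda\le2^{1-n/4}$. Now use Proposition 1 with $M=2^{n/8}$. □

## 7 Other Related Works

Kushilevitz [20] and Beaver [21] characterized the deterministic functions with classical secure two-party protocols. The randomized case is studied in [14,15,22]. For general $K$, Theorem 1 reduces our question to the statistical version of that case, and does not make the latter explicit.

Approximate privacy [23] measures how much a protocol shrinks the set of possible inputs. Our protocols shrink it a great deal, but in a random way that is nearly independent of any secret fixed beforehand.

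With a trusted curator, adversarial uncertainty is known to permit exact answers [24,25]. Leakage under the entropy constraint of [1] is studied further in [26], also for a single curator. Alabi and Khabiboulline [27] avoid the $\sqrt n$ error bound for two parties by quantum communication, in a model with honest parties. Our protocols are classical, and their guarantee rests on Assumption 1.

## 8 Conclusion

An entropy assumption can do part of the work of cryptography for two semi-honest curators. For queries with boundedly many answers and slowly growing deficiency, Theorem 1 says which part. For exact contingency tables, Theorem 3 says how much entropy is needed.

Several problems remain open. We have no general formula for the deficiency that a query tolerates, and the rate in Theorem 1 comes from regularity and compactness. The lower bound in Theorem 3 uses exactness, so protocols that may err could tolerate more than $n^{1/3}$. We have also not treated malicious curators, or more than two of them.

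## References

1. G. Wu, X. Xia, Y. He. Information theory of data privacy. arXiv:1703.07474.
2. B. Chor, E. Kushilevitz. A zero-one law for Boolean privacy. *SIAM J. Discrete Math.* 4, 1991.
3. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
4. I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022.
5. N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica* 20, 2000.
6. L. Lovász, B. Szegedy. Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* 17, 2007.
7. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
8. Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields* 175, 2019.
9. B. Sagan. *The Symmetric Group*. Springer, 2001.
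10. A. Russell, H. Wang. How to fool an unbounded adversary with a short key. *EUROCRYPT*, 2002.
11. Y. Dodis, A. Smith. Entropic security and the encryption of high entropy messages. *TCC*, 2005.
12. Y. Dodis, A. Smith. Correcting errors without leaking partial information. *STOC*, 2005.
13. G. R. Kurri, V. M. Prabhakaran. Secure computation to hide functions of inputs. arXiv:2005.05111.
14. J. Kilian. More general completeness theorems for secure two-party computation. *STOC*, 2000.
15. D. Data, M. Prabhakaran. Towards characterizing securely computable two-party randomized functions. *PKC*, 2018.
16. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 2004.
17. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
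18. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
19. W. Du, Y. S. Han, S. Chen. Privacy-preserving multivariate statistical analysis: linear regression and classification. *SDM*, 2004.
20. E. Kushilevitz. Privacy and communication complexity. *SIAM J. Discrete Math.* 5, 1992.
21. D. Beaver. Perfect privacy for two-party protocols. *DIMACS Workshop on Distributed Computing and Cryptography*, 1989.
22. S. Basu, H. A. Khorasgani, H. K. Maji, H. H. Nguyen. Geometry of secure two-party computation. *FOCS*, 2022.
23. J. Feigenbaum, A. D. Jaggard, M. Schapira. Approximate privacy: foundations and quantification. *ACM Trans. Algorithms* 10, 2014.
24. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.
25. R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. *FOCS*, 2013.
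26. G. Wu, X. Zhang, Y. Qi, H. Wang, J. Wang, Y. He. Maximal per-record leakage and leakage-distortion tradeoffs under entropy-constrained adversaries. arXiv:2602.00689.
27. D. Alabi, E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $X,Y,Z$ | Alice's dataset, Bob's dataset, the answer |
| $\Pi$, $o(\Pi)$ | the transcript and its output |
| $\xi$ | side information together with the secret |
| $d$ | the bound on the entropy deficiency |
| $S_A,S_B$ | simulators for the two views |
| $\lambda(\Pi)$ | the leakage under the uniform prior |
| $W_{\mathcal P}$ | the kernel $W$ averaged over the cells of $\mathcal P$ |
| $U,V$ | the classes of $X$ and $Y$ |
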